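# How to Buy Your Knapsack with One Call to a Knapsack FPTAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the knapsack problem in which capacity is paid for: the value of a set of items is its profit minus a cost that depends on its weight. For convex costs given by an oracle, Antoniadis, Huang, Ott and Verschae gave an FPTAS with running time $O(n^3/\epsilon^2)$. We show that a single call to any FPTAS for the ordinary knapsack problem suffices. The call has $n+O(1/\epsilon)$ items and accuracy $\epsilon/45$, and the remaining work is $O((n+1/\epsilon)\log(1/\epsilon)\log W_U)$, where $W_U$ is the sum of the integer weights. Together with known knapsack algorithms, our methods give running time $\tilde O(n+1/\epsilon^2)$ for arbitrary weights, and $\tilde O(n+1/\epsilon^{2-\xi})$ for some $\xi>0$ if the weights are polynomially bounded. These bounds count arithmetic operations and oracle calls at unit cost.

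We also give an EPTAS for the problem under a matroid constraint. This improves a known 4-approximation and answers a question of Antoniadis et al.

## 1 Introduction

In the knapsack problem, capacity is free up to a given limit and unavailable beyond it. Barman et al. [4] and Antoniadis et al. [3] studied a model in which capacity has a price instead. There is a set $U$ of $n$ items, and item $j$ has a positive integer *weight* $w_j$ and a positive *profit* $p_j$. An oracle provides a non-decreasing *cost function* $c$ with $c(0)=0$. We look for a set $A\subseteq U$ of largest *net value*

$$\pi(A)=\sum_{j\in A}p_j-c\Big(\sum_{j\in A}w_j\Big).$$

The ordinary knapsack problem is the case in which $c$ takes only the values $0$ and $\infty$. Such a function is convex.

Antoniadis et al. [3] showed that general cost functions allow no approximation unless P = NP, and that concave ones can be handled exactly. Their main result is an FPTAS (fully polynomial time approximation scheme) for convex costs that runs in time $O(n^3/\epsilon^2)$. The ordinary knapsack problem can be approximated much faster, and we show that this speed carries over to all convex costs.

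**Our Results.** As in [3], arithmetic operations and oracle calls take constant time. We write $W_U$ for the total weight, and $\tilde O$ hides factors polylogarithmic in $n$ and $1/\epsilon$ only. For convex costs we prove the following in Section 4.

- A $(1-\epsilon)$-approximation can be found by one call to an arbitrary knapsack FPTAS, with $n+O(1/\epsilon)$ items and accuracy $\epsilon/45$, plus $O((n+1/\epsilon)\log(1/\epsilon)\log W_U)$ time (Theorem 2). Since knapsack is a special case, the two problems admit the same bounds of the form $\tilde O(n+1/\epsilon^{\rho})$, $\rho\ge1$, up to the factor $\log W_U$.
- If integer $(\min,+)$-convolution of length $m$ takes deterministic time $\tilde O(m^\rho)$, the total time is $\tilde O((n+1/\epsilon)\log W_U+1/\epsilon^\rho)$. For weights polynomial in $n/\epsilon$ we obtain, unconditionally, time $\tilde O(n+1/\epsilon^{2-\xi})$ for some $\xi>0$ (Corollary 1).
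- For arbitrary weights, there are deterministic schemes with running times $\tilde O(n+1/\epsilon^2)$ and $O(n^2/\epsilon)$ (Corollary 2).

In Section 5 we assume only that the average cost $c(W)/W$ is non-decreasing, which is weaker than convexity.

- There is still an FPTAS. If the chosen set must be independent in one or two given matroids, or must be a matching, there is an EPTAS, that is, a scheme whose running time is a function of $\epsilon$ times a fixed polynomial (Corollary 3). For oracle matroids an FPTAS is impossible by [10].

**Applications.** The motivating example in [3, 4] is a server that is paid for each accepted job and whose energy bill is convex in its load. Our schemes handle this setting in time nearly linear in the number of jobs. Section 5 also allows quotas on classes of jobs, which form a partition matroid. It further covers tariffs that bill the entire load at a higher rate once a threshold is crossed. These are not convex, but their average cost is non-decreasing.

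**Related Work.** For convex costs, Barman et al. [4] gave a 3-approximation, and a 4-approximation under a matroid constraint. Besides their FPTAS, Antoniadis et al. [3] gave a 2-approximation in time $O(n\log n)$, and they asked whether the factor 4 can be improved. We know of no later progress on this question or on the running time of their FPTAS. Approximation schemes for related objectives of the form profit minus cost appear in [11], for linear overflow penalties over several periods, and in [16], for load-dependent travel costs.

For the ordinary knapsack problem, the first schemes are due to Ibarra and Kim [12] and Lawler [14]. After a series of improvements, including [5, 13, 8], Chen, Lian, Mao and Zhang [6] and Mao [15] reached $\tilde O(n+1/\epsilon^2)$. Alman and Vassilevska Williams [2] then gave a truly subquadratic algorithm for $(\min,+)$-convolution; see also [17]. Chen et al. [7] showed that the exponent of convolution transfers to knapsack approximation. We use these results as subroutines and do not improve on them for the ordinary problem.

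**Challenges and Techniques.** The obstacle identified in [3] is cancellation. Profit and cost may both be far larger than the optimal net value, so a small relative error in the profit is not affordable. For this reason, the scheme in [3] uses its own dynamic program rather than a knapsack algorithm.

We remove the cancellation by subtracting $\lambda w_j$ from every profit and $\lambda W$ from the cost. Such a shift was used by Barman et al. [4], who split the objective into two parts, optimize each separately, and lose a constant factor. We choose $\lambda$ as the *average* cost at a suitable weight $M$ and lose nothing. The main step is to find, in time $O(n\log n)$, one number $M$ such that the optimal solution weighs at least $M$, but less than $2M$ once its heaviest item is removed. The first bound lets us make the shifted cost monotone. The second shows that, apart from one item, the shifted profit of the optimal solution is at most a constant times its net value.

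The one exceptional item may still have a huge shifted profit, and guessing it would cost a factor $n$. We instead absorb all candidates for it into a single monotone function of the weight of the other items. This function can be evaluated quickly by matrix searching [1]. It can also be encoded by $O(1/\epsilon)$ knapsack items, using the standard device of items so large that only one fits.

## 2 Preliminaries and Notations

The function $c$ is defined on the non-negative integers and may take the value $\infty$. It is *convex* if the increments $c(W+1)-c(W)$ are non-decreasing on the range where $c$ is finite. We assume $0<\epsilon<1$, and $\log x$ stands for $\max\{1,\log_2x\}$. Rounding down counts as an arithmetic operation.

For a set $A$, we write $W_A$ for its weight and $p(A)$ for its profit, and we use the latter notation for other profit vectors as well. The *density* of item $j$ is $d_j:=p_j/w_j$. Following [3], OPT denotes both an optimal set and its net value. We choose this set to have maximum weight among all optimal sets. The empty set shows that $\mathrm{OPT}\ge0$, so $c(W_{\mathrm{OPT}})$ is finite.

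The gain from adding item $j$ to a load of weight $x$ is

$$\delta_j(x):=p_j-c(x+w_j)+c(x),$$

where $\delta_j(x):=-\infty$ if $c(x+w_j)=\infty$.

**Proposition 1.** *Let $c$ be convex.*

1. *If $0\le x\le x'$, $w\ge0$ and $c(x'+w)<\infty$, then $c(x+w)-c(x)\le c(x'+w)-c(x')$. In particular, every $\delta_j$ is non-increasing.*
2. *The average cost $c(W)/W$ is non-decreasing for $W\ge1$.*

*Proof.* Each side of the inequality in (1) is a sum of $w$ consecutive increments, and the right-hand sum starts no earlier. Where it is finite, $c(W)/W$ is the mean of the first $W$ increments. □

## 3 Shifting the Profits

In this section $c$ is convex. We describe a preprocessing step after which the profits of most items can safely be rounded.

**Definition 1.** *Item $j$ is* light *if $\delta_j(w_j)\ge0$, and* heavy *otherwise. Let $L$ and $H$ be the sets of light and heavy items. For an integer $x\ge0$, let $S(x):=\{j\in L\mid\delta_j(x)\ge0\}$. We call $x$* supported *if $W_{S(x)}\ge x$.*

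Thus an item is light if a second copy of it would pay for itself. This is not the meaning of these words in [3]. It is a variant of a classification by Barman et al. [4], who compare $d_j$ with the marginal cost at $w_j$ and show that an optimal set has at most one item that fails their test.

The set $S(x)$ shrinks as $x$ grows, so every non-negative integer below a supported one is supported. The weight of a light item $j$ is supported, because $j\in S(w_j)$.

The procedure in Figure 1 finds a supported number $M$ such that $2M$ is not supported. From $M$ we define

$$\lambda:=\frac{c(M)}{M},\qquad q_j:=p_j-\lambda w_j,\qquad \hat c(W):=\max\{0,\;c(W)-\lambda W\}.$$

Let $H_0$ consist of $H$ and a dummy item $0$ with $w_0=p_0=q_0=0$. Choosing the dummy means choosing no heavy item. For integers $x\ge0$, let

$$R(x):=\max_{h\in H_0}\big(q_h-\hat c(w_h+x)\big).$$

An item attaining this maximum is called a *completion* for $x$.

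```
Algorithm:

1. Compute L and H. If L is empty, return the best set of at most one item.
2. Let M be the largest weight in L. While 2M is supported, set M := 2M.
3. Compute λ and the shifted profits q_j. Let P := { j in L | q_j > 0 }.
4. Order P by non-increasing density.
   Let G be the longest prefix of weight at most M.
5. Let V be the largest of R(0), q(G), and the values q_j for j in P.
   If V = 0, return the empty set.
```

**Fig. 1.** The preprocessing step.

**Theorem 1.** *For convex $c$, the procedure in Figure 1 takes time $O(n\log n)$. If it returns a set, that set is optimal. Otherwise $V>0$ and the following statements hold.*

1. *$R$ is non-increasing. If $B\subseteq P$, $W_B\le x$, and $h$ is a completion for $x$, then $\pi(B\cup\{h\})\ge q(B)+R(x)$.*
2. *Some $B^*\subseteq P$ satisfies $W_{B^*}\le3M$ and $q(B^*)+R(W_{B^*})=\mathrm{OPT}$.*
3. *We have $0\le R(0)\le V\le\mathrm{OPT}$. For $k\ge1$, every $B\subseteq P$ with $W_B\le kM$ satisfies $q(B)\le2kV$.*

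The proof rests on two lemmas. Lemma 1 compares supported numbers with the weight of OPT, and Lemma 2 shows that the shift preserves the optimum.

**Lemma 1.**

1. *Every supported number is at most $W_{\mathrm{OPT}}$.*
2. *If $h$ is an item of largest weight in* OPT, *then all other items of* OPT *are light, and $W_{\mathrm{OPT}}-w_h$ is supported.*

*Proof.* For (1), suppose that $x>W_{\mathrm{OPT}}$ is supported. Every $j\in S(x)$ has $\delta_j(W_{\mathrm{OPT}})\ge\delta_j(x)\ge0$. Such an item belongs to OPT, since otherwise adding it would give an optimal set of larger weight. Hence $W_{\mathrm{OPT}}\ge W_{S(x)}\ge x$, a contradiction.

For (2), let $x:=W_{\mathrm{OPT}}-w_h$ and $j\in\mathrm{OPT}\setminus\{h\}$. Then $w_j\le x\le W_{\mathrm{OPT}}-w_j$. Removing $j$ does not improve OPT, so

$$\delta_j(w_j)\ge\delta_j(x)\ge\delta_j(W_{\mathrm{OPT}}-w_j)\ge0.$$

Therefore $j$ is light and lies in $S(x)$. These items have total weight $x$, so $x$ is supported. □

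If $L=\emptyset$, then OPT has at most one item by Lemma 1, and Step 1 is correct. Assume from now on that $L\neq\emptyset$. Since $M$ is supported, Lemma 1 gives $1\le M\le W_{\mathrm{OPT}}$. In particular $\lambda$ is finite and OPT is not empty. Since $2M$ is not supported, OPT without its heaviest item weighs less than $2M$. If that item is light, it weighs at most $M$. In summary,

$$M\le W_{\mathrm{OPT}},\qquad |\mathrm{OPT}\cap H|\le1,\qquad W_{\mathrm{OPT}\cap L}<3M. \tag{1}$$

**Lemma 2.** *The function $\hat c$ is convex and non-decreasing. Let $\hat\pi(A):=q(A)-\hat c(W_A)$. Then $\hat\pi(A)\le\pi(A)$ for all $A$, and $\hat\pi(\mathrm{OPT})=\mathrm{OPT}$. If $W_A\le M$, then $\hat\pi(A)=q(A)$.*

*Proof.* The function $\hat c$ is finite exactly where $c$ is, and it is a maximum of two convex functions. It is therefore convex. As $\hat c\ge0=\hat c(0)$, its first increment is non-negative, and so are all later ones. By definition,

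$$\hat\pi(A)=p(A)-\max\{\lambda W_A,\;c(W_A)\}\le\pi(A).$$

By Proposition 1 (2), the maximum equals $\lambda W_A$ if $W_A\le M$, and it equals $c(W_A)$ if $W_A\ge M$. The latter case applies to OPT by (1). □

*Proof (Theorem 1).* A supported number is at most $n$ times the largest weight in $L$. Step 2 therefore makes $O(\log n)$ tests, each in time $O(n)$. The other steps take time $O(n\log n)$.

Since $\hat c$ is non-decreasing, $R$ is non-increasing. Moreover,

$$\pi(B\cup\{h\})\ge\hat\pi(B\cup\{h\})\ge q(B)+q_h-\hat c(w_h+x)=q(B)+R(x).$$

This proves statement 1.

Let $B^*:=\mathrm{OPT}\cap P$, so that $W_{B^*}\le3M$ by (1). Let $h$ be the heavy item of OPT, or the dummy if there is none. Every remaining item $j$ of OPT has $q_j\le0$, and dropping these items does not decrease $\hat\pi$. Hence

$$\mathrm{OPT}=\hat\pi(\mathrm{OPT})\le\hat\pi(B^*\cup\{h\})\le q(B^*)+R(W_{B^*}).$$

Statement 1 gives the reverse inequality, which proves statement 2.

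The dummy shows that $R(0)\ge0$, and statement 1 with $B=\emptyset$ shows that $R(0)\le\mathrm{OPT}$. The set $G$ and each single item of $P$ weigh at most $M$, so their shifted profits are at most OPT by Lemma 2. Thus $V\le\mathrm{OPT}$.

Now consider the fractional knapsack problem with items $P$, profits $q$ and capacity $M$. Since $q_j/w_j=d_j-\lambda$, it has an optimal solution consisting of $G$ and a fraction of at most one more item. Its value is thus at most $2V$. If $W_B\le kM$, then a $1/k$ fraction of every item of $B$ is feasible, and so $q(B)/k\le2V$. This proves statement 3.

These arguments did not use $V>0$. They give $\mathrm{OPT}\le q(B^*)+R(0)\le7V$, so the empty set is optimal if $V=0$. □

## 4 FPTAS for Convex Costs

We now assume that the preprocessing did not return a set. By Theorem 1, it remains to maximize $q(B)+R(W_B)$ over $B\subseteq P$, up to an additive error of $\epsilon\,\mathrm{OPT}$. We turn this into one ordinary knapsack instance. For each relevant level of $R$ we create a *selector* item. Its profit records the level, and its weight leaves exactly as much room as that level permits. Figure 2 gives the details.

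```
Algorithm:

1. Run the preprocessing of Figure 1. Set N := ⌈3/ε⌉, η := V/N, γ := η/n.
2. For every integer k with -6N ≤ k ≤ R(0)/η, find the largest
   x_k in {0, ..., 3M} with R(x_k) ≥ kη.
3. Form a knapsack instance of capacity 7M that contains
      for each j in P, an item of weight w_j and profit γ⌊q_j/γ⌋;
      for each k, a selector of weight 7M - x_k and profit 14V + kη.
4. Compute a (1 - ε/45)-approximate solution of this instance.
   Let k be its selector, and let B be its set of items from P.
5. Output B together with a completion for x_k.
```

**Fig. 2.** An FPTAS that makes one call to a knapsack FPTAS.

Each $x_k$ exists because $R(0)\ge k\eta$. Since $R(0)\le V=N\eta$, there are at most $7N+1$ selectors. All profits are multiples of $\gamma$ between $0$ and $15V=15nN\gamma$. After dividing them by $\gamma$, we have an integer instance with profits $O(n/\epsilon)$ and with weights and capacity at most $7W_U$.

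A single value of $R$ takes time $O(n)$ to compute. The next lemma says that many values can be computed at little extra cost. We prove it at the end of the section.

**Lemma 3.** *Given $m$ non-negative integers, we can compute the value of $R$ and a completion for each of them in total time $O((n+m)\log m)$.*

**Theorem 2.** *Let $c$ be convex. The algorithm in Figure 2 returns a set of net value at least $(1-\epsilon)\mathrm{OPT}$. It makes at most one call to a knapsack FPTAS, with $n+O(1/\epsilon)$ items and accuracy $\epsilon/45$. Apart from this call, it is deterministic and takes time $O((n+1/\epsilon)\log(1/\epsilon)\log W_U)$.*

*Proof.* Let $K$ be the optimal profit of the knapsack instance. We first bound $K$ from above. Every selector weighs at least $4M$, so a feasible solution contains at most one.

*Case 1. The solution has no selector.* It is then a subset of $P$ of weight at most $7M$. Its profit is at most $14V$ by Theorem 1 (3).

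*Case 2. The solution consists of selector $k$ and a set $B\subseteq P$.* Feasibility means that $W_B\le x_k$. Let $h$ be a completion for $x_k$. By Theorem 1 (1), the profit of the solution is at most

$$14V+k\eta+q(B)\le14V+R(x_k)+q(B)\le14V+\pi(B\cup\{h\}). \tag{2}$$

Together the two cases give $K\le14V+\mathrm{OPT}\le15\,\mathrm{OPT}$.

For a lower bound, take $B^*$ from Theorem 1 (2) and let $x^*:=W_{B^*}\le3M$. We have $q(B^*)\le6V$, and therefore

$$-6V\le\mathrm{OPT}-q(B^*)=R(x^*)\le R(0).$$

Thus $k:=\lfloor R(x^*)/\eta\rfloor$ is the index of a selector, and $x_k\ge x^*$. The set $B^*$ fits together with this selector. Rounding loses at most $n\gamma=\eta$ on $B^*$ and at most $\eta$ on $R(x^*)$. Hence

$$K\ge14V+\mathrm{OPT}-2\eta.$$

Since $\eta\le\epsilon\,\mathrm{OPT}/3$, the solution found in Step 4 has profit at least

$$K-\frac{\epsilon}{45}K\ \ge\ 14V+\mathrm{OPT}-2\eta-\frac{\epsilon}{3}\mathrm{OPT}\ \ge\ 14V+(1-\epsilon)\mathrm{OPT}.$$

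This exceeds $14V$, because $\mathrm{OPT}\ge V>0$. So the solution does contain a selector, and (2) shows that the output has net value at least $(1-\epsilon)\mathrm{OPT}$.

As $R$ is non-increasing and $M\le W_U$, each $x_k$ can be found by binary search in $O(\log W_U)$ rounds. We run all these searches simultaneously. One round asks for $O(1/\epsilon)$ values of $R$, which takes time $O((n+1/\epsilon)\log(1/\epsilon))$ by Lemma 3. All other work outside the knapsack call takes time $O(n\log n+1/\epsilon)$, and $n\le W_U$. □

We combine Theorem 2 with two known results.

- **Chen et al. [7, Theorems 1.1 and 7.1].** On a word RAM whose words hold the input numbers, $n$ and $\lceil1/\epsilon\rceil$, the knapsack problem has a deterministic FPTAS that takes time $\tilde O(n+1/\epsilon)$ apart from calls to $(\min,+)$-convolution. These calls have total length $\tilde O(1/\epsilon)$, and their entries are integers of $O(1)$ words.
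- **Alman and Vassilevska Williams [2].** The $(\min,+)$-convolution of integer sequences of length $m$, with entries polynomially bounded in $m$, can be computed in time $O(m^{2-\xi})$ for some $\xi>0$.

**Corollary 1.** *Let $c$ be convex.*

1. *Let $1\le\rho\le2$, and suppose that $(\min,+)$-convolution of length $m$ with $O(1)$-word integer entries takes deterministic time $m^\rho\log^{O(1)}m$. Then there is a deterministic FPTAS with running time $\tilde O((n+1/\epsilon)\log W_U+1/\epsilon^\rho)$.*
2. *For every constant $b$ there is a $\xi>0$ such that instances with $W_U\le(n/\epsilon)^b$ can be $(1-\epsilon)$-approximated in time $\tilde O(n+1/\epsilon^{2-\xi})$.*

*Proof.* Use the scheme of [7] in Step 4. If its calls have lengths $m_i$, then $\sum_im_i^\rho\le(\sum_im_i)^\rho=\tilde O(1/\epsilon^\rho)$. This proves (1).

For (2), the case $n\ge1/\epsilon^2$ follows from (1) with $\rho=2$. Otherwise all numbers in the knapsack instance are polynomial in $1/\epsilon$. Words of $O(\log(1/\epsilon))$ bits then suffice, so the convolution entries are also polynomial in $1/\epsilon$. For calls of length at least $1/\sqrt\epsilon$, the entries are polynomial in the length, and we apply [2]. We solve the shorter calls naively, in total time $\tilde O(1/\epsilon^{3/2})$. Taking $\xi\le1/2$ gives the bound. □

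The factor $\log W_U$ and the selectors can both be avoided if the knapsack algorithm handles all capacities at once. Consider a knapsack instance of capacity $t$, and let $f(x)$ be its optimal profit for capacity $x$.

**Definition 2.** *An $\epsilon$-*profile *is a list of pairs $(x,y)$, with $x\in\{0,\dots,t\}$ and $y\le f(x)$, that has the following property. For every $x'\in\{0,\dots,t\}$, some pair satisfies $x\le x'$ and $y\ge f(x')-\epsilon f(t)$.*

**Theorem 3.** *Let $c$ be convex. A set of net value at least $(1-\epsilon)\mathrm{OPT}$ can be found using one $(\epsilon/12)$-profile and one call to a knapsack FPTAS with accuracy $\epsilon/12$, both for at most $n$ items. If the profile has $m$ pairs, the additional time is $O((n+m)\log(n+m))$.*

*Proof.* After preprocessing, compute an $(\epsilon/12)$-profile for the items $P$, the profits $q$ and the capacity $t:=3M$. By Theorem 1 (3), we have $(\epsilon/12)f(t)\le\epsilon\,\mathrm{OPT}/2$. Using Lemma 3, find the pair $(x,y)$ that maximizes $y+R(x)$.

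The profile contains a pair whose first entry is at most $W_{B^*}$ and whose second entry is at least $q(B^*)-\epsilon\,\mathrm{OPT}/2$. Since $R$ is non-increasing, the chosen pair satisfies $y+R(x)\ge(1-\epsilon/2)\mathrm{OPT}$.

Now run the knapsack FPTAS with capacity $x$. It returns $B\subseteq P$ with $W_B\le x$ and

$$q(B)\ge f(x)-(\epsilon/12)f(t)\ge y-\epsilon\,\mathrm{OPT}/2.$$

By Theorem 1 (1), adding a completion for $x$ gives net value at least $(1-\epsilon)\mathrm{OPT}$. □

**Corollary 2.** *For convex $c$ and arbitrary weights, there are deterministic $(1-\epsilon)$-approximation algorithms with running times $\tilde O(n+1/\epsilon^2)$ and $O(n^2/\epsilon)$.*

*Proof.* The deterministic FPTAS of Chen et al. [6, Theorem 1 and Sections 3–4] runs in time $\tilde O(n+1/\epsilon^2)$. It computes a monotone step function $\tilde f$ with $\tilde O(1/\epsilon)$ steps such that $0\le f-\tilde f\le\epsilon f(t)$ on $[0,t]$. The left endpoints of the steps, rounded down and paired with their values, form an $\epsilon$-profile. Theorem 3 gives the first bound.

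For the second bound, round every $q_j$ with $j\in P$ down to a multiple of $\mu:=\epsilon V/n$. For each integer $0\le\ell\le6n/\epsilon$, let $z_\ell$ be the least weight of a subset of $P$ with rounded profit $\ell\mu$, if there is one. The classical dynamic program [12, 14] computes all $z_\ell$ in time $O(n^2/\epsilon)$. Evaluating every $R(z_\ell)$ directly takes the same time.

Choose $\ell$ to maximize $\ell\mu+R(z_\ell)$, and output the corresponding subset with a completion for $z_\ell$. The rounded profit of $B^*$ lies between $q(B^*)-\epsilon V$ and $6V$. The maximum is therefore at least $\mathrm{OPT}-\epsilon V$, and Theorem 1 finishes the proof. □

We still owe the proof of Lemma 3. It is the divide-and-conquer search for monotone matrices (see [1]), with some care for infinite entries.

*Proof (Lemma 3).* Let $\varphi_g(x):=q_g-\hat c(w_g+x)$ for $g\in H_0$. If $\hat c(x)=\infty$, then $R(x)=-\infty$ and every item of $H_0$ is a completion. We set these queries aside. For all others, the dummy shows that $R(x)$ is finite.

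*Claim.* Let $R(x)$ be finite, and let $h$ be a completion for $x$. Then $\varphi_g(x')\le\varphi_h(x')$ in each of the following cases.

*Case 1. $w_g\ge w_h$ and $x'\ge x$.* We may assume that $\hat c(w_g+x')$ is finite. Proposition 1 (1) for $\hat c$, followed by $\varphi_g(x)\le\varphi_h(x)$, gives

$$\hat c(w_g+x')-\hat c(w_h+x')\ge\hat c(w_g+x)-\hat c(w_h+x)\ge q_g-q_h.$$

*Case 2. $w_g\le w_h$ and $x'\le x$.* Here $\hat c(w_h+x)$ is finite, and in the same way

$$\hat c(w_h+x')-\hat c(w_g+x')\le\hat c(w_h+x)-\hat c(w_g+x)\le q_h-q_g.$$

This proves the claim.

Sort the queries. A recursive call receives a block of consecutive queries and a set $D\subseteq H_0$ that contains a completion for each of them. Initially $D=H_0$. The call scans $D$ to find a completion $h$ for the median query. It then recurses on the later queries with $\{h\}\cup\{g\in D\mid w_g<w_h\}$, and on the earlier queries with $\{h\}\cup\{g\in D\mid w_g>w_h\}$. By the claim, both sets contain the required completions.

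The two sets have at most $|D|+1$ elements in total, and there are at most $m$ calls. Hence the sets on one level of the recursion have total size at most $n+1+m$. There are $O(\log m)$ levels. □

## 5 Feasibility Constraints

In this section the chosen set must belong to a non-empty family $\mathcal F\subseteq2^U$ that is closed under taking subsets, and OPT refers to this constrained problem. We delete every item $j$ with $\{j\}\notin\mathcal F$. Instead of convexity, we assume only that $c(W)/W$ is non-decreasing.

In the *budgeted problem* for $\mathcal F$, we are given a set $U'\subseteq U$ with positive profits and a budget $C$. The task is to find a most profitable $A\subseteq U'$ with $A\in\mathcal F$ and $W_A\le C$.

We again shift the profits by an average cost. Lemma 1 is no longer available, so we try several shifts. Let $v:=\max_j\pi(\{j\})$, which is at most OPT, and let

$$\Lambda:=\Big\{d_j-\frac{i\,\epsilon v}{n\,w_j}\ \Big|\ j\in U,\ i\in\{0,1,\dots,\lfloor n/\epsilon\rfloor\}\Big\}.$$

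**Lemma 4.** *If $\mathrm{OPT}>0$, then some $\lambda\in\Lambda$ satisfies*

$$c(W_{\mathrm{OPT}})\le\lambda W_{\mathrm{OPT}}\le c(W_{\mathrm{OPT}})+\epsilon\,\mathrm{OPT}.$$

*Proof.* Let $\lambda^*:=c(W_{\mathrm{OPT}})/W_{\mathrm{OPT}}$ and $q^*_j:=p_j-\lambda^*w_j$. Then $q^*(\mathrm{OPT})=\mathrm{OPT}$. Every $A\subseteq\mathrm{OPT}$ is feasible and has $c(W_A)\le\lambda^*W_A$, so

$$q^*(A)\le\pi(A)\le\mathrm{OPT}.$$

Taking $A=\mathrm{OPT}\setminus\{j\}$ and $A=\{j\}$ shows that $0\le q^*_j\le v$ for all $j\in\mathrm{OPT}$. In particular $v>0$.

Let $h$ be an item of largest weight in OPT. Then $\lambda^*=d_h-q^*_h/w_h$. The integer $i:=\lfloor nq^*_h/(\epsilon v)\rfloor$ lies between $0$ and $n/\epsilon$, and the element $\lambda\in\Lambda$ given by $h$ and $i$ satisfies

$$0\le\lambda-\lambda^*\le\frac{\epsilon v}{n\,w_h}\le\frac{\epsilon\,\mathrm{OPT}}{W_{\mathrm{OPT}}}.$$

Multiplying by $W_{\mathrm{OPT}}$ proves the lemma. □

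This leads to the algorithm in Figure 3.

```
Algorithm:

For every λ in Λ:
    Find the largest C in {0, ..., W_U} with c(C) ≤ λC.
    Approximately solve the budgeted problem with budget C,
    items { j | p_j > λ w_j } and profits p_j - λ w_j.
Among these solutions and the empty set, output one of largest net value.
```

**Fig. 3.** Reduction to the budgeted problem.

**Theorem 4.** *Let $\mathcal F$ be closed under taking subsets, and let $c(W)/W$ be non-decreasing. Suppose that an algorithm for the budgeted problem always attains an $\alpha$ fraction of the optimum. With $O(n^2/\epsilon)$ calls to it and $O((n^2/\epsilon)(n+\log W_U))$ additional time, we can find a set in $\mathcal F$ of net value at least $\alpha(1-\epsilon)\mathrm{OPT}$.*

*Proof.* Since the average cost is non-decreasing, the integers $W\ge0$ with $c(W)\le\lambda W$ form an initial segment. Hence $C$ can be found by binary search, and the time bound follows.

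If $\mathrm{OPT}=0$, the empty set is optimal. Otherwise consider the value $\lambda$ from Lemma 4. Its budget $C$ is at least $W_{\mathrm{OPT}}$. The items of OPT with $p_j>\lambda w_j$ therefore form a feasible solution of the budgeted problem, with profit at least

$$p(\mathrm{OPT})-\lambda W_{\mathrm{OPT}}\ge(1-\epsilon)\mathrm{OPT}.$$

The returned set $A$ has $W_A\le C$, so $c(W_A)\le\lambda W_A$. Thus $\pi(A)\ge p(A)-\lambda W_A\ge\alpha(1-\epsilon)\mathrm{OPT}$. □

**Corollary 3.** *Let $c(W)/W$ be non-decreasing, and let the profits and the finite values of $c$ be rationals of polynomial length. Then the unconstrained problem has an FPTAS. There is an EPTAS if $\mathcal F$ consists of the independent sets of a matroid, the common independent sets of two matroids, or the matchings of a graph. The matroids may be given by independence oracles.*

*Proof.* For $\mathcal F=2^U$, the budgeted problem is the knapsack problem. Doron-Arad, Kulik and Shachnai [9, Theorems 1 and 2] give an EPTAS for budgeted matching and for budgeted matroid intersection, which includes the case of one matroid. These classes of constraints are closed under deleting items, and the numbers in our budgeted instances have polynomial length. Apply Theorem 4 with accuracy $\epsilon/2$ and $\alpha=1-\epsilon/2$. □

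For matroids given by an oracle, the EPTAS cannot be replaced by an FPTAS, even for convex costs. A cost function with values $0$ and $\infty$ expresses the budgeted problem, and that problem has no FPTAS in the oracle model [10].

## 6 Conclusion

Approximating the knapsack problem with a convex cost reduces, in time $\tilde O((n+1/\epsilon)\log W_U)$, to approximating one ordinary knapsack instance. Any future knapsack FPTAS can therefore be used directly. The reduction adds $O(1/\epsilon)$ items, so algorithms designed for $n\ll1/\epsilon$ keep their advantage in our approach only if they also compute a profile. We leave open whether there is a black-box reduction with $\tilde O(n)$ items, and whether the number of calls in Theorem 4 can be made polylogarithmic.
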